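\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[inline]{enumitem}

\newcommand{\SP}{\mathrm{SP}(\Sigma)}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Mod}{\mathcal{M}}
\newcommand{\PR}{\mathcal{R}}
\newcommand{\agree}{\mathcal{A}}
\newcommand{\ev}{\mathrm{eval}}
\newcommand{\ops}{\{\cdot,\parallel\}}
\newcommand{\PL}{\mathit{PL}^{\lambda}}
\newcommand{\FindEBP}{\mathtt{FindEBP}}
\newcommand{\Shrink}{\mathtt{Shrink}}

\title{Short Proofs for Learning and Testing Pomset Recognizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Pomset recognizers are finite algebras that describe the runs of concurrent programs.
To learn one from queries, a learner has to analyze counterexamples and to test its hypotheses.
Pommellet, Amrane, Delaporte, Du Prey and Peyron proved a theorem for each task.
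We simplify their proofs by
\begin{enumerate*}[label=(\arabic*)]
\item deriving the correctness and cost of their counterexample analysis from a single invariant, and
\item deriving the completeness of their test suite from a single count of pairs of states.
\end{enumerate*}
The first proof also gives an analysis whose cost is logarithmic in the size of the counterexample, whatever its shape, which they had left open.
\end{abstract}

\section{Introduction}

The events of a concurrent program are only partially ordered.
When its threads fork and join in a nested way, a run is a \emph{series-parallel pomset}, such as $a(b \parallel c)d$.
\emph{Pomset recognizers} accept sets of such runs in the way finite monoids accept sets of words.

In \emph{active learning}~\cite{angluin}, a learner identifies an unknown recognizer $\Mod$ by questioning a teacher.
A \emph{membership query} (MQ) asks whether $\Mod$ accepts a given pomset.
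An \emph{equivalence query} (EQ) submits a hypothesis $\Hyp$, and is answered by a counterexample if $\Hyp$ is wrong.
Pommellet et al.~\cite{source} designed such a learner, $\PL$, and proved two principal theorems:
\begin{itemize}
\item Their procedure $\FindEBP$ extracts a missing state from any counterexample, using a number of MQs linear in its depth~\cite[Sect.~5.1 and App.~B]{source}.
\item If $\Mod$ has at most $k$ more states than $\Hyp$, an explicit finite test suite decides whether the two are equivalent~\cite[Sect.~6 and App.~C]{source}.
\end{itemize}

We prove both theorems from the definitions, with no added hypothesis.
Our contributions are as follows.
\begin{description}
\item[One invariant for counterexample analysis.]
The original proof is an induction on minimal terms with nested case distinctions.
We observe that the precondition of $\FindEBP$ and the property promised of its output are the same statement, and that this statement survives a cut at \emph{any} node of the term (Lemma~\ref{lem:cut}).
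The theorem follows (Theorem~\ref{th:analysis}), without breaking points or minimal terms.

\item[A logarithmic bound.]
Since any node will do, we may cut near the middle.
This replaces the depth by the logarithm of the size (Theorem~\ref{th:log}) and answers a question from the conclusion of~\cite{source}.

\item[One count for the test suite.]
The original proof pumps evaluation trees and factors them through multi-contexts to cover the states of $\Mod$, and then constructs a bisimulation.
We replace both stages by counting the pairs of states that the tests reach (Theorem~\ref{th:test}).
\end{description}

\subsection{Related works}

\paragraph{Counterexample analysis.}
Rivest and Schapire~\cite{rs} introduced binary search for words, replacing a prefix of the counterexample by an access word.
Isberner~\cite{isberner} extended it to visibly pushdown automata.
The word procedure closest to our cut is that of $L^{\#}$~\cite{lsharp}, which either recurses into a prefix or replaces it.
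The learner $\PL$ takes from $L^{\lambda}$~\cite{llambda} the use of several representatives per state.

For trees and pomsets, Drewes and H\"ogberg~\cite{dh} and van Heerdt et al.~\cite{hkrs} replace subterms bottom-up, at linear cost.
Our cut is the step that $\FindEBP$ applies to the children of the root, freed from that position.
Balanced splitting of a binary tree goes back to Lewis, Stearns and Hartmanis~\cite{lsh}, and Shapiro~\cite{shapiro} used it to locate an error with few queries.

\paragraph{Complete test suites.}
The test suite of~\cite{source} adapts the $W$-method of Vasilevskii~\cite{vasilevskii} and Chow~\cite{chow}.
Its proof follows the two stages of Moerman's proof for words~\cite{moerman}.
Kocsis et al.~\cite{kkmr} give a categorical version in which the outcome of the first stage, a cover of the unknown automaton, is taken as a hypothesis.

The ingredients of our proof are classical for words.
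The stabilization of a chain in a finite set is an argument of Moore~\cite{moore}, and reasoning in the product machine underlies state-counting methods~\cite{py,hierons}.
We apply the first to the second, so that the branches of a term never have to be examined.

\section{Preliminary Definitions}

\subsection{Pomsets and contexts}

Fix a finite alphabet $\Sigma$.
A \emph{term} is a full binary tree with leaves labelled in $\Sigma \cup \{\varepsilon\}$ and inner nodes labelled in $\ops$.
Its \emph{size} is its number of nodes, and its \emph{depth} is the number of edges on a longest branch.

A \emph{bimonoid} is a set with two associative operations $\cdot$ and $\parallel$ that share a neutral element, the second being commutative.
The symbol $\circ$ stands for either operation.
Terms modulo these laws, with $\varepsilon$ neutral, form the free bimonoid $\SP$ of \emph{series-parallel pomsets}~\cite{be}.
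We let a term stand for the pomset it denotes.
Every pomset other than $\varepsilon$ has $\varepsilon$-free terms, and their common size is the size of the pomset.

A \emph{context} $c$ is a pomset over $\Sigma \cup \{\square\}$ in which $\square$ occurs exactly once.
Substituting a pomset or a context $z$ for $\square$ gives $c[z]$.
For sets, $W[X] = \{c[z] \mid c \in W, z \in X\}$.

\subsection{Pomset recognizers}

\begin{definition}[Pomset recognizer]
A \emph{pomset recognizer} (PR) $\PR$ consists of a finite bimonoid $R$ of \emph{states}, a homomorphism $\ev \colon \SP \to R$, and a set $F \subseteq R$.
We put $\PR(w) = 1$ if $\ev(w) \in F$, and $\PR(w) = 0$ otherwise.
\end{definition}

Because $\ev$ is a homomorphism, every context $c$ satisfies
\begin{equation}
\label{eq:subst}
\ev(u) = \ev(v) \implies \ev(c[u]) = \ev(c[v]).
\end{equation}
A context $c$ \emph{distinguishes} $u$ from $v$ in $\PR$ if $\PR(c[u]) \neq \PR(c[v])$.
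A PR is \emph{minimal} if $\ev$ is onto and any two pomsets with different evaluations are distinguished by some context.

Throughout, the hypothesis $\Hyp$ and the model $\Mod$ are PRs with evaluations $h$ and $\mu$.
A \emph{counterexample} is a pomset $w$ with $\Hyp(w) \neq \Mod(w)$.
The two PRs are \emph{equivalent} if there is none.

\subsection{Access pomsets}

The learner holds a finite set $S \subseteq \SP$ of \emph{access pomsets}.
The \emph{frontier} of $S$ and the access pomsets of $z \in \SP$ are
\begin{align*}
S^+ &= \bigl(\Sigma \cup \{u \circ v \mid u, v \in S,\ \circ \in \ops\}\bigr) \setminus S, \\
\alpha(z) &= \{p \in S \mid h(p) = h(z)\}.
\end{align*}
The \emph{sharpness index} is $\kappa = \max_z |\alpha(z)|$; it may exceed $1$.
As in~\cite{source}, the \emph{agreement} predicate $\agree(c, z)$ says that $\Hyp(c[p]) = \Mod(c[p])$ for all $p \in \alpha(z)$.

\section{A Counterexample Analysis Based on Cuts}

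\subsection{Separated pairs}
\label{sec:cuts}

\begin{definition}[Separated pair]
\label{def:sep}
A pair $(c, z)$ of a context and a pomset is \emph{separated} if $\Mod(c[z]) \neq \Mod(c[p])$ for all $p \in \alpha(z)$.
\end{definition}

The goal of counterexample analysis is a separated pair whose pomset lies in $S^+$.
Its input is a separated pair too.
Indeed, $\Hyp(c[p]) = \Hyp(c[z])$ for $p \in \alpha(z)$ by~\eqref{eq:subst}, so whenever $c[z]$ is a counterexample,
\begin{equation}
\label{eq:agree}
\agree(c, z) \iff (c, z) \text{ is separated}.
\end{equation}
All that is needed is therefore a way to make $z$ smaller.

\begin{definition}[Cut]
Let $z = b[y]$ for a context $b$ and a pomset $y$.
To \emph{cut} the pair $(c, z)$ at $y$ is to replace it by
\begin{itemize}
\item $(c, b[p])$, if some $p \in \alpha(y)$ satisfies $\Mod(c[b[p]]) = \Mod(c[z])$ (a \emph{substitution});
\item $(c[b], y)$, if there is no such $p$ (a \emph{descent}).
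\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:cut}
Cutting a separated pair yields a separated pair.
\end{lemma}

\begin{proof}
Definition~\ref{def:sep} depends on $z$ only through $\Mod(c[z])$ and $\alpha(z)$.
A substitution preserves the former by the choice of $p$, and the latter by~\eqref{eq:subst}.
A descent takes place exactly when $(c[b], y)$ is separated. \qed
\end{proof}

Neither move changes $\Mod(c[z])$ or $\Hyp(c[z])$.
Hence, if $c[z]$ is a counterexample, it remains one.
The value $\Mod(c[z]) = 1 - \Hyp(c[z])$ is then known, and a cut costs at most $\kappa$ MQs.

\subsection{The algorithms $\Shrink$ and $\FindEBP$}

Algorithm~\ref{algo:shrink} cuts a term for as long as it can.
It stores each substituted access pomset as a single \emph{frozen} leaf.
All other nodes are \emph{live}.

\begin{algorithm}
\caption{$\Shrink(c, t)$ where $t$ is an $\varepsilon$-free term, all of whose nodes are live}
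\label{algo:shrink}
\begin{algorithmic}[1]
\While{$t$ has a live node other than its root}
  \State Choose such a node $v$, and write $t = b[y]$ with $y$ the subterm rooted at $v$.
  \If{$\Mod(c[b[p]]) = \Mod(c[t])$ for some $p \in \alpha(y)$}
    \State $t \gets b[p]$, where $p$ is a frozen leaf
  \Else
    \State $(c, t) \gets (c[b], y)$
  \EndIf
\EndWhile
\State \Return $(c, t)$
\end{algorithmic}
\end{algorithm}

The procedure $\FindEBP(c, t)$ of~\cite{source} returns $(c, t)$ if $t \in S^+$.
Otherwise it writes $t = t_1 \circ t_2$ and proceeds as follows.
\begin{enumerate}
\item If $\agree(c[\square \circ t_2], t_1)$ holds, it returns $\FindEBP(c[\square \circ t_2], t_1)$.
If not, it picks $p_1 \in \alpha(t_1)$ such that $c[p_1 \circ t_2]$ is a counterexample.
\item If $\agree(c[p_1 \circ \square], t_2)$ holds, it returns $\FindEBP(c[p_1 \circ \square], t_2)$.
If not, it picks $p_2 \in \alpha(t_2)$ such that $c[p_1 \circ p_2]$ is a counterexample, and returns $(c, p_1 \circ p_2)$.
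\end{enumerate}
When $c[t]$ is a counterexample, \eqref{eq:agree} shows that step~1 is a cut at the left child of the root, and step~2 a cut at the right child.
Thus $\FindEBP$ is a run of $\Shrink$ that always chooses the leftmost live child of the root, and that may stop early if $t \in S^+$.

\begin{example}
Let $\Sigma = \{a\}$ and $S = \{\varepsilon\}$.
Let $\Mod$ accept the pomsets with at least three letters, and let $\Hyp$ have a single, rejecting state.
Start from $c = \square$ and $t = (aa \parallel a)a$, and cut at $aa$.
As $(\varepsilon \parallel a)a$ is rejected, we descend to $c = (\square \parallel a)a$ and $t = aa$.
Cutting at the first $a$ substitutes $\varepsilon$ for it, since $c[a]$ is accepted.
Cutting at the second is a descent, since $c[\varepsilon]$ is rejected.
The output is $((\square \parallel a)a,\ a)$, and this context distinguishes $a \in S^+$ from its access pomset $\varepsilon$.
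\end{example}

\section{Termination, Correctness and Complexity}

\subsection{Arbitrary cuts}

The next statement contains the theorem of~\cite[App.~B]{source} and the query bound of~\cite[Sect.~5.1]{source}.
Those concern minimal terms of non-empty pomsets, which are in particular $\varepsilon$-free.

\begin{theorem}[Counterexample analysis]
\label{th:analysis}
Let $c$ be a context and $t$ an $\varepsilon$-free term of depth $d$ such that $\Hyp(c[t]) \neq \Mod(c[t])$ and $\agree(c, t)$ holds.
Then $\FindEBP(c, t)$, as well as every run of $\Shrink(c, t)$, terminates and returns a pair $(c', p)$ with $p \in S^+$ and
\[
\Mod(c'[p]) \neq \Mod(c'[p']) \quad \text{for all } p' \in \alpha(p).
\]
Moreover, $\FindEBP$ asks at most $2 \kappa d$ MQs.
\end{theorem}

\begin{proof}
The pair $(c, t)$ is separated at the start by~\eqref{eq:agree}, and stays so by Lemma~\ref{lem:cut}.
It remains to see that $t$ ends in $S^+$.

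Each cut removes a live node, namely $v$ or the root, so there are finitely many cuts.
When no cut is possible, $t$ is a letter or a composition of two frozen leaves, hence lies in $S \cup S^+$.
It does not lie in $S$, as $t \in \alpha(t)$ would contradict separation.
So $t \in S^+$, which is also true if $\FindEBP$ stops early.

Finally, $\FindEBP$ makes at most two cuts for each inner node on one branch of the input, hence at most $2d$ cuts. \qed
\end{proof}

\subsection{Balanced cuts}

\begin{theorem}[Logarithmic analysis]
\label{th:log}
In Theorem~\ref{th:analysis}, let $t$ have size $m$.
The nodes can be chosen so that $\Shrink(c, t)$ asks at most $\kappa \lceil \log_{3/2} m \rceil$ MQs.
\end{theorem}

\begin{proof}
Let $e \geq 1$ be the current number of live nodes other than the root.
The \emph{weight} of a node is the number of live nodes in its subterm.
Walking down from the root, find a node $v$ of weight greater than $e/3$ whose children, if any, have weight at most $e/3$.
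Then $v$ is live and has at most $2e/3$ live proper descendants, so it is not the root.

Cut at $v$.
A descent replaces $e$ by the number of these descendants, and a substitution subtracts the weight of $v$ from $e$.
Either way the new value is at most $2e/3$.
Initially $e < m$, so $e = 0$ after at most $\lceil \log_{3/2} m \rceil$ cuts. \qed
\end{proof}

As $m < 2^{d+1}$, this bound is always $O(\kappa d)$.
It is exponentially smaller when $d$ is proportional to $m$.

\subsection{The learner $\PL$}

The consequences for learning are drawn much as in~\cite{source}.
Appendix~\ref{app:learner} recalls the learner and gives the proof, on which none of our theorems depends.

\begin{corollary}
\label{cor:learn}
Let $\Mod$ be minimal with $N$ states.
With either analysis, $\PL$ returns a minimal PR equivalent to $\Mod$ after at most $N$ EQs.
With balanced cuts it asks $O(N(N^2 + |\Sigma|) + N^2 \log m)$ MQs, where $m$ bounds the size of the teacher's counterexamples.
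\end{corollary}

The bound stated in~\cite{source} has the depth of the counterexamples in place of $\log m$.

\section{Complete Test Suites for Equivalence Queries}

In this section $\Hyp$ is minimal with $n$ states, and $\Mod$ has at most $n + k$ states, where $k \geq 0$.
We do not need $\Mod$ to be minimal.

\subsection{Extending a state cover}

\begin{definition}[State cover, characterization set]
A set $P \subseteq \SP$ is a \emph{state cover} of $\Hyp$ if $\varepsilon \in P$ and $h(P)$ contains every state.
A set $W$ of contexts is a \emph{characterization set} of $\Hyp$ if $\square \in W$ and, whenever $h(u) \neq h(v)$, some $c \in W$ distinguishes $u$ from $v$ in $\Hyp$.
\end{definition}

Fix such sets $P$ and $W$, and put
\[
L_0 = \Sigma \cup P, \qquad L_{i+1} = L_i \cup \{u \circ v \mid u, v \in L_i,\ \circ \in \ops\}.
\]
The members of $L_i$ are the values of the trees of depth at most $i$ with leaves in $\Sigma \cup P$.
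This is the \emph{extended state cover} of~\cite{source}, and the test suite defined there is $Z = W[L_{k+1}]$.

\begin{lemma}
\label{lem:chain}
Let $\varphi$ be a homomorphism from $\SP$ to a finite bimonoid.
If $|\varphi(L_{k+1})| \leq |\varphi(L_0)| + k$, then $\varphi(L_k) = \varphi(\SP)$.
\end{lemma}

\begin{proof}
The $k + 1$ inclusions $\varphi(L_0) \subseteq \dots \subseteq \varphi(L_{k+1})$ cannot all be strict, so $\varphi(L_i) = \varphi(L_{i+1})$ for some $i \leq k$.
This set is closed under both operations and contains the images of $\varepsilon$ and of the letters.
It is therefore $\varphi(\SP)$. \qed
\end{proof}

\subsection{Completeness of the test suite}

\begin{theorem}[Completeness]
\label{th:test}
$\Hyp$ and $\Mod$ are equivalent if and only if $\Hyp(z) = \Mod(z)$ for all $z \in Z$.
\end{theorem}

\begin{proof}
Suppose that they agree on $Z$, and consider the homomorphism $\varphi(w) = (h(w), \mu(w))$ into the product bimonoid.
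If $u, v \in L_{k+1}$ and $\mu(u) = \mu(v)$, then
\begin{equation}
\label{eq:function}
\Hyp(c[u]) = \Mod(c[u]) = \Mod(c[v]) = \Hyp(c[v]) \quad \text{for all } c \in W,
\end{equation}
so $h(u) = h(v)$.
A pair in $\varphi(L_{k+1})$ is thus determined by its second coordinate, and $|\varphi(L_{k+1})| \leq n + k$.
On the other hand, $|\varphi(L_0)| \geq |h(P)| = n$.

By Lemma~\ref{lem:chain}, every pomset $w$ satisfies $\varphi(w) = \varphi(u)$ for some $u \in L_k \subseteq Z$.
Hence $\Hyp(w) = \Hyp(u) = \Mod(u) = \Mod(w)$.
The converse is immediate. \qed
\end{proof}

\begin{remark}
The two intermediate theorems of~\cite[Sect.~6]{source} are no longer needed, but both follow.
First, if $\Hyp$ and $\Mod$ agree merely on $W[P]$, then~\eqref{eq:function} for $u, v \in P$ gives $|\mu(P)| \geq n$.
Lemma~\ref{lem:chain}, applied to $\mu$, shows that $L_k$ covers all reachable states of $\Mod$.
Second, if they agree on $Z$, the relation $\varphi(L_k) = \varphi(\SP)$ is closed under both operations and respects acceptance, so it is a bisimulation.
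\end{remark}

\begin{remark}
Since $\varepsilon \in L_i$, every member of $L_{i+1}$ is a composition of two members of $L_i$, whence $2|L_{i+1}| \leq (2|L_i|)^2$.
Choosing $P$ and $W$ with at most $n$ elements each, we obtain
\[
|Z| \leq \tfrac{n}{2} \, \bigl(2(|\Sigma| + n)\bigr)^{2^{k+1}}.
\]
The smaller estimate $n(|\Sigma| + n)^{2^{k+1}}$ in~\cite{source} does not count the choice of operators, and fails as stated.
For $n = 1$, $k = 0$ and $\Sigma = \{a, b\}$ it gives $9$, while $Z$ has ten elements: $\varepsilon$, two letters, four sequential compositions and three parallel ones.
\end{remark}

\section{Conclusion and Further Developments}

The correctness of $\FindEBP$ rests on the fact that cuts preserve separation.
The completeness of the $W$-method rests on the fact that a successful test suite reaches at most $n + k$ pairs of states from $L_{k+1}$.
Neither argument uses associativity or commutativity, so both apply to deterministic bottom-up automata on binary trees.

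We have only bounded the number of queries.
Whether balanced cuts also lower the total size of the queries on the benchmarks of~\cite{source} is a question for experiments, which we have not carried out.

\begin{thebibliography}{99}

\bibitem{angluin}
D.~Angluin.
Learning regular sets from queries and counterexamples.
\emph{Information and Computation}, 75(2):87--106, 1987.

\bibitem{be}
S.~L.~Bloom and Z.~\'Esik.
Free shuffle algebras in language varieties.
\emph{Theoretical Computer Science}, 163:55--98, 1996.

\bibitem{chow}
T.~S.~Chow.
Testing software design modeled by finite-state machines.
\emph{IEEE Transactions on Software Engineering}, 4(3):178--187, 1978.

\bibitem{dh}
F.~Drewes and J.~H\"ogberg.
Learning a regular tree language from a teacher.
In \emph{DLT}, 2003.

\bibitem{hkrs}
G.~van Heerdt, T.~Kapp\'e, J.~Rot, and A.~Silva.
Learning pomset automata.
In \emph{FoSSaCS}, 2021. arXiv:2102.07504.

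\bibitem{hierons}
R.~M.~Hierons.
Testing from a nondeterministic finite state machine using adaptive state counting.
\emph{IEEE Transactions on Computers}, 53(10), 2004.

\bibitem{llambda}
F.~Howar and B.~Steffen.
Active automata learning as black-box search and lazy partition refinement.
In \emph{A Journey from Process Algebra via Timed Automata to Model Learning}. Springer, 2022.

\bibitem{isberner}
M.~Isberner.
\emph{Foundations of Active Automata Learning: An Algorithmic Perspective}.
PhD thesis, TU Dortmund, 2015.

\bibitem{kkmr}
B.~Kocsis, R.~Koenders, J.~Moerman, and J.~Rot.
Complete test suites for effectful automata.
arXiv:2611.26535, 2026.

\bibitem{lsh}
P.~M.~Lewis, R.~E.~Stearns, and J.~Hartmanis.
Memory bounds for recognition of context-free and context-sensitive languages.
In \emph{Symposium on Switching Circuit Theory and Logical Design}, 1965.

\bibitem{moerman}
J.~Moerman.
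\emph{Nominal Techniques and Black Box Testing for Automata Learning}.
PhD thesis, Radboud University, 2019.

\bibitem{moore}
E.~F.~Moore.
Gedanken-experiments on sequential machines.
In \emph{Automata Studies}. Princeton University Press, 1956.

\bibitem{py}
A.~Petrenko and N.~Yevtushenko.
On test derivation from partial specifications.
In \emph{FORTE/PSTV}, 2000.

\bibitem{source}
A.~Pommellet, A.~Amrane, E.~Delaporte, G.~Du Prey, and O.~Peyron.
Active learning techniques for pomset recognizers.
arXiv preprint, first posted in January 2025.

\bibitem{rs}
R.~L.~Rivest and R.~E.~Schapire.
Inference of finite automata using homing sequences.
\emph{Information and Computation}, 103(2):299--347, 1993.

\bibitem{shapiro}
E.~Y.~Shapiro.
\emph{Algorithmic Program Debugging}.
MIT Press, 1983.

\bibitem{lsharp}
F.~Vaandrager, B.~Garhewal, J.~Rot, and T.~Wi{\ss}mann.
A new approach for active automata learning based on apartness.
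In \emph{TACAS}, 2022. arXiv:2107.05419.

\bibitem{vasilevskii}
M.~P.~Vasilevskii.
Failure diagnosis of automata.
\emph{Cybernetics}, 9(4):653--665, 1973.

\end{thebibliography}

\appendix

\section{Properties of the Learner}
\label{app:learner}

\subsection{The steps of $\PL$}

We recall the learner of~\cite{source}.
It starts from $S = \{\varepsilon\}$ and sorts $S \cup S^+$ into \emph{components} with a decision tree.
Each inner node carries a context $c$ and branches on $\Mod(c[s])$; the root carries $\square$.
Write $B_s$ for the component of $s$.
Then $\Mod$ is constant on each component, and members of different components have different images under $\mu$.
Until an EQ succeeds, the learner repeats the following steps.
\begin{enumerate}[label=(\alph*)]
\item If a component is disjoint from $S$, one of its members is added to $S$.
\item If the rule $B_u \circ B_v = B_{u \circ v}$, for $u, v \in S$, is ambiguous or not associative, a component is split by a new context.
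\item Otherwise this rule defines $\Hyp$, with $h(\varepsilon) = B_\varepsilon$ and $h(a) = B_a$ for $a \in \Sigma$.
The accepting states are the components on which $\Mod$ is $1$.
A counterexample is analyzed, starting from the context $\square$, and the resulting pomset $p$ is added to $S$.
\end{enumerate}

The context in (b) is found as follows.
If the rule is ambiguous, some context $c$ of the tree distinguishes $p_1 \circ s$ from $p_2 \circ s$ (or $s \circ p_1$ from $s \circ p_2$) in $\Mod$, where $p_1, p_2, s \in S$ and $B_{p_1} = B_{p_2}$.
Then $c[\square \circ s]$ (or $c[s \circ \square]$) splits $B_{p_1}$.
If it is not associative, some context $c$ of the tree distinguishes $l \circ s_3$ from $s_1 \circ r$, where $s_1, s_2, s_3, l, r \in S$, $l \in B_{s_1 \circ s_2}$ and $r \in B_{s_2 \circ s_3}$.
One MQ on $c[s_1 \circ s_2 \circ s_3]$ then shows that $c[\square \circ s_3]$ splits $B_l$ or that $c[s_1 \circ \square]$ splits $B_r$.

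The counterexample in (c) comes from the teacher or from pomsets whose value under $\Mod$ is already known.
The latter are the $c[s]$ queried in the tree, and the $c'[q]$ with $q \in \{p\} \cup \alpha(p)$ recorded when an earlier analysis returned $(c', p)$.

\subsection{Proof of Corollary~\ref{cor:learn}}

\begin{proof}
Each member of $S \cup S^+$ is $\varepsilon$, a letter, or a composition of earlier members of $S$.
By induction, $h(s) = B_s$ for all of them in step (c).
Thus $\alpha(z) = S \cap h(z)$, which is how~\cite{source} defines access pomsets, and $\Hyp$ agrees with $\Mod$ on $S$.
Every counterexample $w$ is therefore non-empty and satisfies $\agree(\square, w)$, so Theorem~\ref{th:analysis} applies to it.

The pomset $p$ added in (c) is distinguished from the members of $\alpha(p)$ by $c'$, and from the rest of $S$ by the tree.
The pomset added in (a) is distinguished from all of $S$ by the tree.
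Hence $\mu$ stays injective on $S$, and $\kappa \leq |S| \leq N$.
There are also at most $N$ components, so each step occurs fewer than $N$ times.
The learner thus stops within $N$ EQs.
Its last hypothesis is equivalent to $\Mod$ and has at most $N$ states, so it is minimal.

The tree has at most $N$ contexts and sorts $O(N^2 + |\Sigma|)$ pomsets, which costs $O(N(N^2 + |\Sigma|))$ MQs.
With balanced cuts, the analyses cost $O(N^2 \log X)$ MQs, where $X$ is the largest size of an analyzed counterexample.

It remains to bound $X$.
Members of $S \cup S^+$ have terms of depth at most $N$, and each context of the tree is assembled from fewer than $N$ of them, so every $c[s]$ has size $2^{O(N)}$.
Each of the fewer than $N$ analyses records pomsets obtained from its input by substituting $O(1 + \log X)$ access pomsets for subterms.
Hence $X \leq m + 2^{O(N)}(1 + \log X)$.
This gives $\log X = O(N + \log m)$, and the bound follows. \qed
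\end{proof}

\end{document}
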